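# A NECESSARY AND SUFFICIENT LEVERAGE CONDITION FOR THE UNIFORM CONSISTENCY OF SMOOTH S-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We determine the designs for which an S-estimator with a smooth ρ-function estimates the means of all $n$ observations simultaneously. The carriers are fixed and their dimension may vary. The errors are i.i.d. with a regular symmetric unimodal density and need have no moments. If $h_{(1)}\ge h_{(2)}\ge\cdots$ are the leverages, then the largest error of the fitted values tends to zero in probability if and only if $\max_i h_{(i)}\log(i+1)\to0$. When this condition holds, the error in any norm is at most of the order attained by least squares with normal errors. When it fails, no estimator is uniformly consistent. For a polynomial trend at equally spaced points the condition says that the degree is $o(\sqrt n)$. For least median of squares it is not sufficient.

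*AMS subject classifications.* Primary 62J05; secondary 62F12, 62F35.

*Key words and phrases.* S-estimators, leverage, uniform consistency, varying dimension, polynomial trend.

**1. Introduction.** An S-estimator [Rousseeuw and Yohai (1984)] owes its high breakdown point to its freedom to disregard observations, and nothing obliges it to disregard only bad ones. In Example 1 of Davies (1990), least squares is consistent because of a single good leverage point, which an S-estimator may reject. We ask for which designs no observation is lost in this way. More precisely, if the data follow the linear model, when does

$$\max_{1\le i\le n}|x_i^T(\hat b-\beta)|\to0\quad\text{in probability?}\tag{1}$$

We call (1) uniform consistency. It is the property needed for identifying outliers, as it says that every residual is close to the corresponding error.

Davies (1990) allowed the dimension $k$ to vary. His argument shows that all but $o_p(n)$ of the fitted values are consistent if $k\log n/n\to0$. He passed to the coefficients by means of a quantity $\lambda_n(\alpha)$, which measures the conditioning of the worst subset of $[n\alpha]$ carriers, and so covered polynomial trends of fixed degree. Smucler (2016) removed the logarithm and obtained the rate $\sqrt{k/n}$ for smooth ρ, assuming among other things that $\lambda_n(\alpha)$ is bounded away from zero. He deduced (1) when, in addition, $hk\to0$, where $h$ is the largest leverage. This is the best result on (1) for S-estimators known to us. It excludes polynomial trends of unbounded degree, for which $\lambda_n(\alpha)$ is exponentially small.

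The role of the leverages for least squares and M-estimators goes back to Huber (1973). Portnoy (1984) and Mammen (1989) treat nonconvex criteria, the latter under $hn^{1/3}(\log n)^{2/3}\to0$. They show that some root of the estimating equations behaves well, but not that this root is the global optimum. Baraud, Birgé and Sart (2017) give design-free bounds for other robust estimators, and these control an average error. Kane, Karmalkar and Price (2017) obtain uniform bounds for polynomials with a different procedure and a different error model.

In this paper we show that, for smooth ρ and a regular symmetric unimodal error density, (1) is equivalent to

$$\max_i h_{(i)}\log(i+1)\to0.$$

No other property of the design matters. For a balanced design the condition is exactly Davies's $k\log n/n\to0$. For a polynomial trend it is $k=o(\sqrt n)$, with no logarithm.

The main difficulty is to exclude distant maxima of the criterion. A competing fit may be enormous at some design points and almost correct at all others, so it lies in no useful Euclidean ball. We show that, once their values are truncated, there are too few such fits for any of them to win.

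Section 2 contains the definitions and the proof of necessity. Section 3 counts the competing fits, and Section 4 proves sufficiency. Polynomial trends are treated in Section 5 and least median of squares in Section 6.

We write $\|\cdot\|$ for the Euclidean and operator norms and $g$ for a standard normal vector of the appropriate dimension. The positive constants $c$ and $C$ may change from line to line. Unless otherwise indicated they depend at most on ρ and the error distribution.

**2. A necessary condition.** Consider the models

$$y_i=x_i^T\beta+\varepsilon_i,\qquad 1\le i\le n,$$

where $x_i$, $\beta\in\mathbb R^k$ and $k$ may all depend on $n$. The $\varepsilon_i/\sigma$ are i.i.d. with a fixed distribution function $F$ and density $f$. The design matrix $X$ has rank $k\ge1$ and column space $E$. Let $H$ be the orthogonal projection onto $E$, let $h_i=H_{ii}$, and let $h=h_{(1)}\ge h_{(2)}\ge\cdots$ be the ordered $h_i$. We use the following conditions.

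R1. $\rho$ is even and nonincreasing on $\mathbb R_+$, with $\rho(0)=1$. For some $e>0$, $\rho(t)>0$ if $|t|<e$ and $\rho(t)=0$ if $|t|>e$.

R2. $\rho$ is differentiable, $\psi=-\rho'$ is Lipschitz, and $\psi$ has a continuous derivative outside a finite set.

F1. $f$ is even and continuously differentiable, and $f'(t)<0$ for $t>0$.

F2. $\int f(t)\log\{f(t)/f(t+u)\}\,dt\le Cu^2$ for all $u$.

H. $\kappa:=\max_i h_{(i)}\log(i+1)\to0$.

Conditions R1 and R2 hold for the biweight and for Davies's example $\rho(t)=(1-t^2/e^2)_+^2$. Given F1, condition F2 holds if $(\log f)''$ is bounded. Thus the normal, logistic and $t$ distributions, including the Cauchy, are allowed. We use F2 only for necessity.

Put $\bar\rho=\int\rho\,dF$ and

$$M(u,s)=\sum_1^n\rho\Big(\frac{y_i-u_i}{s}\Big),\qquad u\in E,\ s>0.$$

An S-estimator $(\hat b,\hat s)$ minimizes $s$ subject to $M(Xb,s)\ge n\bar\rho$. Any other level in $(0,1)$ merely redefines σ, so $F$ need not be known. We assume $k<[n\bar\rho]$. By Theorem 1 of Davies (1990), a solution then exists almost surely, $\hat s>0$, and a measurable version can be chosen. Statements about $\hat b$, including (1), refer to the worst solution if there are several.

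THEOREM 1. *Suppose* F2 *holds and there are estimators $T_n$ such that, for every $\eta>0$,*

$$\sup_\beta\mathbb P_\beta\big(\|X(T_n-\beta)\|_\infty\ge\eta\big)\to0.$$

*Then* H *holds.*

PROOF. Take $\sigma=1$. Choose $m$ with $\kappa=t\log(m+1)$, where $t=h_{(m)}$. At least $m$ indices have $h_j\ge t$. Pick one of them, say $j$, delete every $i$ with $H_{ij}>h_j/2$, and repeat with the remaining indices. As $\sum_iH_{ij}^2=h_j$, each step deletes at most $4/t$ indices. We therefore pick $N\ge\max(1,mt/4)$ indices.

Fix $\eta>0$. For each index $j$ picked, let $u^j\in E$ have coordinates $\eta H_{ij}/h_j$, and put $u^0=0$. Then $\|u^j\|^2\le\eta^2/t$ and $u^j_j=\eta$. If $i$ was picked after $j$, then $u^j_i\le\eta/2$. Hence the events

$$B_j=\{\|XT_n-u^j\|_\infty<\eta/4\}$$

are disjoint.

Write $\mathbb P_j$ for the distribution of the data when $X\beta=u^j$. There are $\pi_n<1$ with $\pi_n\to1$ and $\mathbb P_j(B_j)\ge\pi_n$ for all $j$. Some $j\ne0$ has $\mathbb P_0(B_j)\le(1-\pi_n)/N$. The Kullback–Leibler divergence of $\mathbb P_j$ from $\mathbb P_0$ is at least $\mathbb P_j(B_j)\log\{1/\mathbb P_0(B_j)\}-\log2$. By F2 it is at most $C\eta^2/t$. Thus

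$$\pi_n\log\frac N{1-\pi_n}\le\frac{C\eta^2}t+\log2.$$

The left-hand side tends to infinity, so $t\to0$. Consequently $t\log N\ge\kappa-o(1)$. Multiplying the display by $t$ gives $\limsup\kappa\le C\eta^2$, and η was arbitrary. □

**3. Counting the competing fits.** By equivariance we assume in this section and the next that $\beta=0$, $\sigma=1$ and $X^TX=I$. Then $h_i=\|x_i\|^2$, and $\|u\|_\infty^2\le h\|u\|^2$ for $u\in E$. For a set $J$ of indices, $u_J$ denotes $u$ with the coordinates outside $J$ replaced by zero, and $A_J=\sum_{i\in J}x_ix_i^T$. We measure the size of a fit by

$$\Delta(u)=\sum_1^n\min(u_i^2,1).$$

If $0<\tau\le1$, then

$$d\in E,\ \Delta(d)<\tau^2/h\quad\Longrightarrow\quad\|d\|_\infty\le\tau\ \text{ and }\ \Delta(d)=\|d\|^2.\tag{2}$$

Indeed, if $\|d\|_\infty>\tau$, then $d'=\tau d/\|d\|_\infty$ satisfies $\Delta(d)\ge\|d'\|^2\ge\tau^2/h$. Also, $\mathbb P(\|Hg\|_\infty>t\sqrt\kappa)\le2\sum_i(i+1)^{-t^2/2}$, and so

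$$\mathbb E\|Hg\|_\infty\le C\sqrt\kappa.\tag{3}$$

We call a random vector $Z$ *$L$-dominated* if $\mathbb E\Psi(Z)\le\mathbb E\Psi(Lg)$ for every convex $\Psi\ge0$. We shall meet two kinds of dominated vector.

(i) A vector with independent centred coordinates bounded by 1 is 2-dominated. This follows from Jensen's inequality on comparing each coordinate first with a random sign and then with $\sqrt{\pi/2}\,g_i$.

(ii) If $\Theta:\mathbb R^n\to\mathbb R^n$ is odd and $L$-Lipschitz, then $\Theta(g)$ is $2L$-dominated. For the Maurey–Pisier inequality [Pisier (1986)] states that

$$\mathbb E\Psi(\Theta(g)-\mathbb E\Theta(g))\le\mathbb E\Psi\big(\tfrac\pi2D\Theta(g)g'\big),$$

where $g'$ is an independent copy of $g$. Given $g$, the vector $D\Theta(g)g'$ is normal with covariance at most $L^2I$.

If $Z$ is $L$-dominated and $B$ is a matrix with $\|B\|\le1$, then

$$\mathbb P(\|BZ\|^2\ge t)\le\exp\Big(\frac{\operatorname{tr}B^TB}2-\frac t{4L^2}\Big).\tag{4}$$

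To see this, take $\Psi(z)=\exp\{\|Bz\|^2/(4L^2)\}$ and use $(1-\mu/2)^{-1/2}\le\exp(\mu/2)$ for $0\le\mu\le1$.

The first lemma is a form of van Handel's (2018) dimension-free version of the inequality of Rudelson (1999). We include a short proof.

LEMMA 1. *Let the $\zeta_i$ be independent and centred with $|\zeta_i|\le1$. Then, for $\lambda\ge1$,*

$$\mathbb P\Big(\Big\|\sum_1^n\zeta_ix_ix_i^T\Big\|>C\sqrt{\lambda\kappa}\Big)\le C\exp(-\lambda).$$

PROOF. Order the observations by decreasing leverage. Put $n_{-1}=0$ and $n_j=2^{2^j}$ for $j\ge0$. Let $\Pi_j$ project onto the orthogonal complement of $\operatorname{span}\{x_i:i\le n_{j-1}\}$ in $\operatorname{span}\{x_i:i\le n_j\}$. Then $\sum\Pi_j=I$.

Fix $j\ge l$ and put $Y_i=\Pi_jx_ix_i^T\Pi_l$. Only indices $i>n_{j-1}$ give $Y_i\ne0$, and these have $h_i\le t_j:=C\kappa2^{-j}$. Hence $S_1=\sum Y_iY_i^T$ and $S_2=\sum Y_i^TY_i$ have norm at most $t_j$. Their common trace is at most $t_jn_l$.

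The noncommutative Khintchine inequality [Lust-Piquard (1986), Buchholz (2001)] gives, for even $q$,

$$\mathbb E\Big\|\sum g_iY_i\Big\|^q\le q^{q/2}\max\big(\operatorname{tr}S_1^{q/2},\operatorname{tr}S_2^{q/2}\big)\le(qt_j)^{q/2}n_l.$$

Let $q$ be the least even integer not below $\lambda2^{(j+l)/2}$, so that $n_l\le2^q$. By domination and Markov's inequality,

$$\Big\|\sum\zeta_iY_i\Big\|\le C\sqrt{\lambda\kappa}\,2^{-(j-l)/4}$$

except with probability $\exp(-\lambda2^{(j+l)/2})$. These probabilities sum to at most $C\exp(-\lambda)$. Finally, the norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. □

We also need the inequality behind the dual Sudakov bound [Ledoux and Talagrand (1991), Section 3.3]. Suppose that $\|b^j\|\le r$ for $1\le j\le N$ and that $\|B(b^j-b^l)\|_\infty>\eta$ for $j\ne l$. Then, for all $t>0$,

$$N\le\frac{\exp\{r^2/(2t^2)\}}{\mathbb P(t\|Bg\|_\infty\le\eta/2)}.\tag{5}$$

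Indeed, the sets $b^j+\{b:\|Bb\|_\infty\le\eta/2\}$ are disjoint. Shifting a symmetric set by $b^j$ multiplies its $N(0,t^2I)$ measure by at least $\exp\{-r^2/(2t^2)\}$.

For $K\ge1$, let $[u]_K$ be $u$ with each coordinate truncated to $[-K,K]$. We call a set *$(K,\eta)$-separated* if $\|[u]_K-[u']_K\|_\infty>\eta$ for any two distinct members $u,u'$.

The next two proofs use a random subsample which avoids the large coordinates of a fit, in the manner of Clarkson and Shor (1989). The leave-one-out bound for leverages in the first of them is as in Cohen et al. (2015).

LEMMA 2. *Given $K\ge1$ and $\eta,\delta>0$, there is a $C'=C'(K,\eta,\delta)$ with the following property. If $G\subset\mathbb R^n$ is a subspace of dimension $q$, $w\in\mathbb R^n$ and $v>0$, then every $(K,\eta)$-separated subset of $\{w+z:z\in G,\ \Delta(z)\le v\}$ has at most $\exp\{\delta v+C'(q+1)\}$ elements.*

PROOF. Let $w+\mathcal Z$ be a finite separated subset. Form a random set $Q$ by including each index independently with probability $p\le\frac12$. Put

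$$\ell_i=\sup\{z_i^2:z\in G,\ \|z_Q\|\le1\}\in[0,\infty].$$

For $i\in Q$ these are the diagonal elements of the projection onto $G_Q=\{z_Q:z\in G\}$. Thus $\sum_{i\in Q}\ell_i\le q$.

Fix $z\in\mathcal Z$ and let $J=\{i:|z_i|>1\}$. As $|J|\le v$, the event $Q\cap J=\varnothing$ has probability at least $\exp(-2pv)$. Condition on this event. Then $\mathbb E\|z_Q\|^2\le pv$.

Define $\ell_i'$ like $\ell_i$, but with $Q\setminus\{i\}$ in place of $Q$. Then $\ell_i\le\ell_i'$, and $\ell'_i$ is independent of the event $i\in Q$. On that event $\ell_i=\ell_i'/(1+\ell_i')$, read as 1 if $\ell'_i=\infty$. Therefore

$$\mathbb E\sum_{i\notin J}\min(\ell_i,1)\le2\sum_{i\notin J}\mathbb E\frac{\ell_i'}{1+\ell_i'}=\frac2p\,\mathbb E\sum_{i\in Q}\ell_i\le\frac{2q}p.$$

By Markov's inequality, with conditional probability at least $\frac12$,

$$\|z_Q\|^2\le4pv\quad\text{and}\quad\sum_1^n\min(\ell_i,p)\le\Lambda:=pv+8q/p.$$

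Averaging over $z$, we find one $Q$ for which these inequalities hold for a proportion at least $\frac12\exp(-2pv)$ of $\mathcal Z$. We keep only these $z$. The set $D=\{i:\ell_i>p\}$ has at most $\Lambda/p$ elements, and $\sum_{i\notin D}\ell_i\le\Lambda$.

Divide $[-K,K]$ into intervals of length at most η. Classify the $z$ by the intervals containing the coordinates of $[w+z]_K$ in $D$. The class is determined by $m\le2K|D|/\eta$ affine inequalities on $G$. The number of classes is therefore at most

$$\sum_{j\le q}\binom mj\le p^{-q}(1+p)^m\le p^{-q}\exp(2K\Lambda/\eta).$$

Two members of one class differ by more than η in a coordinate outside $D$. These coordinates are linear functionals of $z_Q\in G_Q$, with squared norms $\ell_i\le p$. We apply (5) with $t=1$ and $r^2=4pv$. By the inequality of Šidák (1967), the denominator is at least

$$\prod_{i\notin D}\mathbb P\big(\sqrt{\ell_i}\,|g_1|\le\eta/2\big)\ge\exp(-C_\eta\Lambda),$$

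where $C_\eta$ depends only on η. Altogether

$$\log|\mathcal Z|\le\log2+4pv+(2K/\eta+C_\eta)(pv+8q/p)+q\log(1/p).$$

It remains to choose $p$ small. □

LEMMA 3. *Given $K\ge1$ and $\eta,\delta>0$, there are $\kappa_0,v_0>0$, depending only on these numbers, with the following property. If $\kappa\le\kappa_0$ and $v\ge v_0$, then every $(K,\eta)$-separated subset of $\{d\in E:\Delta(d)\le v\}$ has at most $\exp(\delta v)$ elements.*

PROOF. Take a finite separated subset and let $Q$ be as before. Fix a member $d$, put $J=\{i:|d_i|>1\}$, and condition on $Q\cap J=\varnothing$. Suppose that κ is small in terms of $p$. By Markov's inequality and Lemma 1, with conditional probability at least $\frac12$,

$$\|d_Q\|^2\le4pv\quad\text{and}\quad\|A_Q-p(I-A_J)\|\le p/4.$$

As $\operatorname{tr}A_J\le hv$, at most $2hv$ eigenvalues of $A_J$ exceed $\frac12$. The second inequality then shows that at most $2hv$ eigenvalues of $A_Q$ are below $p/4$.

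By averaging we may fix a $Q$ with this last property such that $\|d_Q\|^2\le4pv$ for a proportion at least $\frac12\exp(-2pv)$ of the separated set. Let $G$ be the image under $X$ of the span of the eigenvectors of $A_Q$ with eigenvalues below $p/4$. Each of the retained $d$ can be written as

$$d=w+z,\qquad z\in G,\qquad w\in E,\qquad\|w\|^2\le\frac4p\|d_Q\|^2\le16v.$$

In particular, $\Delta(z)\le2\Delta(d)+2\|w\|^2\le34v$.

By (3), and by (5) with $t=c\eta/\sqrt\kappa$, the ball $\{w\in E:\|w\|^2\le16v\}$ is covered by at most $2\exp(C\kappa v/\eta^2)$ supremum norm balls of radius $\eta/4$. Consider those $d$ whose $w$ lies in one such ball, with centre $w^0$. The corresponding vectors $w^0+z$ are $(K,\eta/2)$-separated, so Lemma 2 applies to them, with $\delta/136$ in place of δ. The logarithm of the size of the original set is thus at most

$$\log4+2pv+C\kappa v/\eta^2+\delta v/4+C'(2hv+1).$$

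Take $p=\min(\delta/8,\frac12)$, then $\kappa_0$ small and $v_0$ large, noting that $h\le\kappa/\log2$. □

**4. Smooth ρ.** We assume R1, R2, F1 and H throughout this section. Put

$$R(u,s)=\mathbb E\rho((\varepsilon_1-u)/s).$$

There is a probability measure ν on $(0,e]$ such that $\rho(t)=\nu([\,|t|,e])$. Hence

$$\partial_uR(u,s)=\int\{f(u+sr)-f(u-sr)\}\,\nu(dr),$$

which is negative for $u>0$. Moreover, $\partial_u^2R$ is continuous and $\partial_u^2R(0,s)=2\int f'(sr)\,\nu(dr)<0$. It follows that, for some $c_0>0$,

$$R(0,s)-R(u,s)\ge c_0\min(u^2,1),\qquad u\in\mathbb R,\ \tfrac12\le s\le2.\tag{6}$$

In particular, $\mathbb E\psi'(\varepsilon_1)\ge2c_0$.

Write $\rho_s(t)=\rho(t/s)$ and $\psi_s=-\rho_s'$, and define

$$\varphi(x)=\inf\{\psi_s'(x+t):|t|\le3\tau,\ |s-1|\le\tau\}.$$

The infimum is over points where the derivative exists. The function φ is bounded and even, and it tends to $\psi'$ almost everywhere as $\tau\to0$. We fix $\tau\le\frac12$ such that $\mathbb E\varphi(\varepsilon_1)\ge c_0$, and put

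$$\zeta_i=\varphi(\varepsilon_i)-\mathbb E\varphi(\varepsilon_i),\qquad\mathcal B=\{u\in E:\|u\|_\infty\le\tau\}.$$

Let $s_n\to1$ be a nonrandom sequence. Let $\tilde u$ maximize $M(\cdot,s_n)$ over $\mathcal B$, and put $\xi_i=\psi_{s_n}(\varepsilon_i-\tilde u_i)$. We first study this local solution. The device of writing the errors as smooth functions of normal variables has been used for convex M-estimators by Lei, Bickel and El Karoui (2018).

LEMMA 4. *There are $C$-dominated random vectors $Z$ and $Z'$ such that, with probability tending to one,*

$$\sum_1^n\varphi(\varepsilon_i)u_i^2\ge\frac{c_0}2\|u\|^2\quad\text{for all }u\in E,\tag{7}$$

$$\tilde u=HZ,\qquad\xi=(I-H)Z'.\tag{8}$$

*Furthermore, $\|\tilde u\|_\infty=o_p(1)$.*

PROOF. Write $\varepsilon_i=F^{-1}(\Phi(g_i))$, where Φ is the standard normal distribution function. This transformation is odd and continuously differentiable. Let Ω be the set of $g$ for which (7) holds. It is symmetric, and its probability tends to one by Lemma 1. On Ω the function $M(\cdot,s_n)$ is strictly concave on $\mathcal B$. Hence $\tilde u$ is unique there, and $\tilde u$ and ξ are odd functions of $g$.

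Take $g,g'\in\Omega$ and use primes for quantities computed from $g'$. Write $\psi$ for $\psi_{s_n}$, acting coordinatewise. Optimality over the convex set $\mathcal B$ gives

$$\langle\psi(\varepsilon-\tilde u)-\psi(\varepsilon'-\tilde u'),\tilde u-\tilde u'\rangle\ge0.$$

Together with (7) this yields

$$\frac{c_0}2\|\tilde u-\tilde u'\|^2\le\langle\psi(\varepsilon-\tilde u')-\psi(\varepsilon-\tilde u),\tilde u-\tilde u'\rangle\le\langle\psi(\varepsilon-\tilde u')-\psi(\varepsilon'-\tilde u'),\tilde u-\tilde u'\rangle.$$

As ψ has compact support, $\psi(\varepsilon_i-t)$ is a Lipschitz function of $g_i$, uniformly for $|t|\le1$. Thus $\tilde u$, and therefore also ξ, is a $C$-Lipschitz function of $g$ on Ω.

By Kirszbraun's theorem both functions extend to $\mathbb R^n$ with the same Lipschitz constants. Let $Z$ and $Z'$ be the odd parts of the extensions. They are $C$-dominated, and they agree with $\tilde u$ and ξ on Ω. In particular $\tilde u=HZ$ on Ω. By (3), $\mathbb E\|HZ\|_\infty\le C\sqrt\kappa\to0$. With probability tending to one, $\tilde u$ is therefore an interior point of $\mathcal B$, and then $H\xi=0$. □

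We now show that the local solution is the global one.

THEOREM 2. *Suppose* R1, R2, F1 *and* H *hold, and let $s_n\to1$ be nonrandom. Then, with probability tending to one,*

$$M(\tilde u+d,s_n)-M(\tilde u,s_n)\le-\frac{c_0}4\Delta(d)\quad\text{for all }d\in E.\tag{9}$$

PROOF. Denote the $i$th summand on the left of (9) by $\Gamma_i(d)$. Let $\delta\le\tau$ be a small constant, to be chosen at the end. No constant $c$ or $C$ below depends on δ. We work on the event where (7) and (8) hold and

$$\|\tilde u\|_\infty\le\delta,\qquad\Big\|\sum\zeta_ix_ix_i^T\Big\|\le\delta.\tag{10}$$

Its probability tends to one by Lemmas 1 and 4. Taylor's theorem gives

$$\Gamma_i(d)\le\xi_id_i-\tfrac12\varphi(\varepsilon_i)d_i^2\quad\text{if }|d_i|\le2\tau.\tag{11}$$

If $\Delta(d)<\tau^2/h$, then (9) follows from (2), (7), (11) and $\langle\xi,d\rangle=0$. It remains to treat the shells

$$v/2\le\Delta(d)\le v,\qquad v=2^j\tau^2/h,\quad j\ge1.$$

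Fix such a $v$. We call an event *rare* if its probability is at most $C\exp(-c\delta^2v)$ for all large $n$, uniformly in $v$ and in the classes introduced below.

Choose $K>1$ with $\mathbb P(|\varepsilon_1|\ge K-2e)\le\delta$. A maximal $(K,\delta)$-separated subset divides the shell into classes. Each class has a nonrandom centre $a\in[-K,K]^n$ with $\Delta(a)\le v$, and $\|[d]_K-a\|_\infty\le\delta$ for every $d$ in the class. Fix a class and put

$$U=\{i:|a_i|\le\tau\},\qquad V=\{i:|a_i|>\tau\}.$$

Then $|V|\le Cv$. For $d$ in the class, $|d_i|\le2\tau\le1$ on $U$, and so $\|d_U\|^2=\Delta(d_U)\le v$.

*The coordinates in $V$.* If $|d_i|>K$, then $\rho_{s_n}(\varepsilon_i-d_i)$ vanishes unless $|\varepsilon_i|\ge K-2e$. As ρ is Lipschitz, it follows for every $d$ in the class that

$$\Gamma_i(d)\le\rho_{s_n}(\varepsilon_i-a_i)-\rho_{s_n}(\varepsilon_i)+1\{|\varepsilon_i|\ge K-2e\}+C\delta.$$

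The right-hand sides are bounded and independent, and they do not involve $d$. By (6) their means are at most $-c_0\min(a_i^2,1)+C\delta$. Also $|\min(a_i^2,1)-\min(d_i^2,1)|\le2\delta$. Hoeffding's inequality now shows that, outside a rare event,

$$\sum_{i\in V}\Gamma_i(d)\le-c_0\Delta(d_V)+C\delta v\tag{12}$$

throughout the class.

*The linear term on $U$.* Let $H_U$ be the projection onto $\{u_U:u\in E\}$. Its rank is at most $k$, and $H_UX$ is $X$ with the rows in $V$ replaced by zero. Therefore

$$\operatorname{tr}H_U(I-H)\le k-\sum_{i\in U}h_i=\sum_{i\in V}h_i\le Chv.$$

Apply (4) to $Z'$ with $B=H_U(I-H)$. As $h\to0$, the event $\|BZ'\|>\delta\sqrt v$ is rare. Outside it, (8) gives

$$\langle\xi,d_U\rangle\le\|H_U\xi\|\,\|d_U\|\le\delta v\tag{13}$$

throughout the class.

*The quadratic term on $U$.* Let $G$ be the image under $X$ of the span of the eigenvectors of $A_V$ with eigenvalues above δ. Its dimension $q$ is at most $Chv/\delta$. Write $d=w+z$ with $z\in G$ and $w\perp G$. The matrices $A_V$ and $A_U=I-A_V$ have the same eigenvectors. Hence

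$$\|w_U\|^2+\|z_U\|^2=\|d_U\|^2\le v,\qquad\|w_V\|^2\le\delta\|w\|^2,\qquad\|w\|^2\le2v.$$

Divide the class into at most $(3/\delta)^q$ subclasses, in each of which the vectors $z_U$ are within $2\delta\sqrt v$ of one another. Choose a member $d^0=w^0+z^0$ of each subclass. For any other member $d$, the vector $\bar w=w-w^0\in E$ satisfies

$$\|\bar w\|^2\le8v,\qquad\|\bar w_V\|^2\le8\delta v,\qquad\|(d-d^0-\bar w)_U\|\le2\delta\sqrt v.$$

Let $D$ be the diagonal matrix with diagonal $d^0_U$. As the $\zeta_i$ are bounded,

$$\Big|\sum_{i\in U}\zeta_id_i^2\Big|\le\Big|\sum_{i\in U}\zeta_i(d_i^0)^2\Big|+2\|HD\zeta\|\,\|\bar w\|+\Big|\sum_1^n\zeta_i\bar w_i^2\Big|+C\|\bar w_V\|^2+C\delta v.$$

Since $\sum_U(d^0_i)^4\le v$, Hoeffding's inequality bounds the first term by $\delta v$ outside a rare event. We have $\|HD\|\le1$ and $\operatorname{tr}DHD\le hv$. By (4), therefore, $\|HD\zeta\|\le\delta\sqrt v$ outside a rare event. The third term is at most $8\delta v$ by (10). Thus, outside a rare event,

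$$\sum_{i\in U}\varphi(\varepsilon_i)d_i^2\ge c_0\|d_U\|^2-C\delta v\tag{14}$$

throughout the subclass.

Combining (11)–(14), we obtain

$$\sum_1^n\Gamma_i(d)\le-\frac{c_0}2\Delta(d)+C\delta v.$$

As $v\le2\Delta(d)$, this implies (9) once δ is fixed sufficiently small.

It remains to add up the rare events. By Lemma 3, for any $\delta'>0$ and all large $n$, each shell has at most $\exp(\delta'v)$ classes. Each class has at most $(3/\delta)^{Chv/\delta}\le\exp(\delta'v)$ subclasses. If $\delta'$ is small enough, the rare events belonging to one shell have total probability at most $C\exp(-c\delta^2v)$. The sum over $v=2^j\tau^2/h$ tends to zero because $h\to0$. □

THEOREM 3. *Suppose* R1, R2, F1 *and* H *hold. Then the S-estimator is uniformly consistent, and it is unique with probability tending to one. For any nonrandom seminorms $N_n$ on $\mathbb R^k$,*

$$N_n(\hat b-\beta)=O_p\Big(\mathbb E\,N_n\big((X^TX)^{-1/2}g\big)\Big).\tag{15}$$

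*In particular, $\|X(\hat b-\beta)\|_\infty=O_p(\sqrt\kappa)$ and $\|\hat b-\beta\|^2=O_p(\operatorname{tr}(X^TX)^{-1})$.*

PROOF. Put $\hat u=X\hat b$ and $M^*(s)=\sup_{u\in E}M(u,s)$. The continuity of ρ and the minimality of $\hat s$ give

$$M(\hat u,\hat s)=M^*(\hat s)=n\bar\rho.$$

We first locate $\hat s$. The criterion $M$ is a ν-mixture of counts of the points $(x_i,\varepsilon_i)$ in slabs, and slabs form a Vapnik–Chervonenkis class of dimension at most $Ck$. Symmetrization and the entropy bound for such classes [van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6] give

$$\mathbb E\sup_{u,s}|M(u,s)-\mathbb EM(u,s)|\le C\sqrt{nk}.$$

Here $k/n\le h\to0$. Also $\mathbb EM(u,s)\le nR(0,s)$, with equality at $u=0$. Thus $M^*(s)/n\to R(0,s)$ in mean, uniformly on $[\frac12,2]$. The limit is strictly increasing and equals $\bar\rho$ at $s=1$. It follows that $\hat s\to1$ in probability.

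As $\mathbb EM^*$ is continuous, there are also nonrandom $s_n\to1$ with $\mathbb EM^*(s_n)=n\bar\rho$. Changing one error changes $M^*$ by at most 1. By the Efron–Stein inequality,

$$M^*(s_n)=n\bar\rho+O_p(\sqrt n).\tag{16}$$

We apply Theorem 2 with this sequence. For $\frac12\le s\le2$, both the supremum norm and the Lipschitz constant of $\rho_s-\rho_{s_n}$ are at most $C|s-s_n|$. Moreover, $\sum\min(|d_i|,1)\le\sqrt{n\Delta(d)}$. Therefore (9) gives

$$M(\tilde u+d,s)-M(\tilde u,s)\le-\frac{c_0}4\Delta(d)+C|s-s_n|\sqrt{n\Delta(d)}.$$

Taking $s=\hat s$ and $d=\hat u-\tilde u$, we find that with probability tending to one

$$\Delta(\hat u-\tilde u)\le Cn(\hat s-s_n)^2,\qquad0\le M^*(\hat s)-M(\tilde u,\hat s)\le Cn(\hat s-s_n)^2.\tag{17}$$

The function $t\psi(t)$ is bounded and Lipschitz, and $\|\tilde u\|_\infty=o_p(1)$. Hence, uniformly for $s$ between $s_n$ and $\hat s$,

$$\partial_sM(\tilde u,s)=n\{\gamma+o_p(1)\},\qquad\gamma=\mathbb E\,\varepsilon_1\psi(\varepsilon_1)>0.$$

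By (9), $M(\tilde u,s_n)=M^*(s_n)$. So (16) and (17) give

$$0=M^*(\hat s)-n\bar\rho=O_p(\sqrt n)+n(\hat s-s_n)\{\gamma+o_p(1)\}.$$

Thus $\hat s-s_n=O_p(n^{-1/2})$. From (17) and (2) we conclude that $\|\hat u-\tilde u\|=O_p(1)$.

Regard $N_n$ as a seminorm on $E$, and put $\omega_n=\mathbb EN_n(Hg)$. This is the expectation in (15). By (8) and domination, $N_n(\tilde u)=O_p(\omega_n)$. For a unit vector $\theta\in E$, conditioning on $\langle g,\theta\rangle$ shows that $\omega_n\ge\sqrt{2/\pi}\,N_n(\theta)$. Hence $N_n(\hat u-\tilde u)=O_p(\omega_n)$ as well, which proves (15). Uniform consistency follows from (3).

Finally, with probability tending to one all solutions lie in $\mathcal B$ and $|\hat s-1|\le\tau$. By (7), $M(\cdot,\hat s)$ is then strictly concave on $\mathcal B$, so there is only one solution. □

We can now answer the question of Section 1.

THEOREM 4. *Suppose* R1, R2, F1 *and* F2 *hold. For any sequence of full rank designs with $k<[n\bar\rho]$, the following are equivalent.*

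(a) *The S-estimator is uniformly consistent.*

(b) *Some estimator satisfies* (1) *uniformly in β.*

(c) $\max_ih_{(i)}\log(i+1)\to0$.

(d) $\sum_i\exp(-t/h_i)\to0$ *for every $t>0$, where terms with $h_i=0$ are zero.*

PROOF. Equivariance shows that (a) implies (b). Theorem 1 shows that (b) implies (c), and Theorem 3 that (c) implies (a).

The sum in (d) is at most $\sum_i(i+1)^{-t/\kappa}$, so (c) implies (d). Conversely, if the sum is at most $\frac12$, then $i\exp(-t/h_{(i)})\le\frac12$ for all $i$. This gives $\kappa\le t$. □

EXAMPLE 1. As $k=\sum h_i\le C\kappa n/\log n$, Davies's growth condition $k\log n/n\to0$ is necessary for uniform consistency in every design. It is sufficient if $h\le Ck/n$, as for a trigonometric trend at equally spaced points over a full period. The logarithm, which Smucler (2016) showed to be superfluous for consistency of the coefficients, is thus exactly right for (1).

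EXAMPLE 2. For fixed $k$, condition (d) is equivalent to $h\to0$. For varying $k$ it follows from $h\log(k+1)\to0$, since the sum is at most $kh^{-1}\exp(-t/h)$ when $h\le t$. In a one-way layout with group sizes $m_1,\dots,m_k$, it says that $\sum_j\exp(-tm_j)\to0$ for every $t>0$.

**5. Polynomial trends.** Let $y_i=p(t_i)+\varepsilon_i$, where $t_i=-1+(2i-1)/n$ and $p$ is a polynomial of degree less than $k$. This extends Example 3 of Davies (1990) to varying degree. With his normalization $X^TX=nI$,

$$\lambda_n(\alpha)=\min_{|J|=[n\alpha]}\ \min_{\|\theta\|=1}\ \max_{i\in J}|x_i^T\theta|.$$

Consider the Chebyshev polynomial of degree $k-1$ for the interval spanned by the first $[n\alpha]$ points. It is bounded by 1 on these points and exponentially large in $k$ on a fixed proportion of the others. Hence $\lambda_n(\alpha)$ tends to zero exponentially in $k$. Nevertheless we have the following result for the fitted polynomial $\hat p$.

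THEOREM 5. *Suppose* R1, R2, F1 *and* F2 *hold and $k<[n\bar\rho]$. The S-estimator of the polynomial trend is uniformly consistent if and only if $k^2/n\to0$. In that case*

$$\sup_{-1\le t\le1}|\hat p(t)-p(t)|=O_p(k/\sqrt n).$$

PROOF. Let $r$ be a polynomial of degree less than $k$, and let all integrals be over $[-1,1]$. The $L^2$ Markov inequality $\int r'^2\le Ck^4\int r^2$ gives

$$\Big|\frac2n\sum r(t_i)^2-\int r^2\Big|\le\frac1n\int|(r^2)'|\le\frac{Ck^2}n\int r^2.$$

Put $b_k(t)=\sup_r r(t)^2/\sum r(t_i)^2$, so that $h_i=b_k(t_i)$. If $k\le c_1\sqrt n$ for a suitable $c_1>0$, it follows that $b_k(t)$ lies between two constant multiples of

$$\frac1n\sum_{j<k}(2j+1)P_j(t)^2,$$

where the $P_j$ are the Legendre polynomials. We use the classical bounds $|P_j|\le1$, $|P_j'|\le j(j+1)/2$ and $P_j(t)^2\le2/(\pi j\sqrt{1-t^2})$ [Szegő (1975), Chapter 7].

Suppose first that $m=n/k^2\to\infty$. Then

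$$b_k(t)\le\frac Cn\min\Big(k^2,\frac k{\sqrt{1-t^2}}\Big).\tag{18}$$

The $i$th point from the nearer end has $1-t^2\ge i/n$. Hence $h_{(i)}\le C\min\{m^{-1},(mi)^{-1/2}\}$, and $\kappa\le Cm^{-1}\log(m+2)\to0$. So H holds.

Conversely, put $k'=\min(k,[c_1\sqrt n])$, where we may assume $c_1\le1$. For $j<k'$ the bound on $P_j'$ gives $P_j(t_n)\ge\frac12$. Thus $h\ge b_{k'}(t_n)\ge ck'^2/n$, and H forces $k^2/n\to0$. Theorem 4 now gives the first assertion.

For the rate, let $r$ be the least squares polynomial fitted to standard normal errors. Then $r(t)$ is $N(0,b_k(t))$. By Markov's inequality $\sup|r'|\le k^2\sup|r|$, we have $|r|\ge\frac12\sup|r|$ on an interval of length $1/(2k^2)$. Hence, by (18),

$$\mathbb E\sup|r|^6\le Ck^2\,\mathbb E\int r^6=15\,Ck^2\int b_k^3\le\frac{Ck^6}{n^3}.$$

Apply (15) with $N_n$ the supremum norm on $[-1,1]$. □

The order $k/\sqrt n$ is that of the standard deviation of the least squares fit at an end point. When $k^2/n\to0$ slowly enough, $h\log k$ does not tend to zero, so the sufficient condition of Example 2 is not necessary.

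**6. Least median of squares.** Theorem 1 applies to every estimator, so H is also necessary for least median of squares [Rousseeuw (1984)]. Here ρ is the indicator function of $[-e,e]$. The following example shows that H is then not sufficient, so that R2 cannot simply be omitted from Theorem 4.

EXAMPLE 3. Assume F1 and take $k=1$, $\beta=0$ and $\sigma=1$. Let $x_i=n$ for $m=[n^{1/4}]$ observations, and let $x_i=1$ for the rest. Then

$$\kappa\le\frac{\log(m+1)}m+\frac{\log(n+1)}{n^2}\to0.$$

We claim that for least median of squares $n|\hat b|\to\infty$ in probability. The errors of the fitted values at all $m$ leverage points therefore tend to infinity.

Let $M(b,s)$ be the criterion, and let $M_0(b,s)$ be the part coming from the observations with $x_i=1$. Then $0\le M-M_0\le m$. As $\sup|M_0-\mathbb EM_0|=O_p(\sqrt n)$, we have $\hat s=1+O_p(n^{-1/2})$.

By the proof of Theorem 6 of Davies (1990), or by Kim and Pollard (1990), the processes

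$$W_n(t)=n^{-1/3}\{M_0(tn^{-1/3},\hat s)-M_0(0,\hat s)\}$$

converge weakly, uniformly on compact sets, to $W(t)=a_1B(t)-a_2t^2$. Here $B$ is a two-sided Brownian motion and $a_1,a_2>0$.

Almost surely no pair $(b,s)$ makes three residuals equal to $\pm se$. The minimality of $\hat s$ therefore gives $M(b,\hat s)\le M(\hat b,\hat s)+2$ for all $b$. On the event $n|\hat b|\le A$, for fixed $A$, it follows that

$$\sup_{|t|\le1}W_n(t)\le\sup_{|t|\le An^{-2/3}}W_n(t)+(m+2)n^{-1/3}=o_p(1).$$

But $\sup_{|t|\le1}W(t)>0$ almost surely. The probability of the event thus tends to zero, as claimed.

We have not determined which designs make least median of squares uniformly consistent. In particular, we do not know whether $k=o(\sqrt n)$ suffices for a polynomial trend.
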